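# Feedback Saturation Designs for the Total Treatment Effect under Unknown Linear Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparisons between clusters miss the spillovers that cross cluster boundaries, and comparisons between periods are confounded by time trends. We show that both problems can be overcome, without observing the network, by computing each wave's treatment proportions from the outcomes of earlier waves. We assume bounded, time-invariant linear effects, cross-cluster spillovers of one known sign, sub-Gaussian noise and no carryover. Common period effects are arbitrary, and the network may be dense and directed. Suppose that two of the $M$ clusters, of unknown identity, have no common source of influence within $D$ steps. At any fixed small accuracy and fixed positive noise level, the minimax number of waves needed to estimate the total treatment effect is $M^{\Theta(1/D)}$, up to powers of $\log M$. Polylogarithmically many waves therefore suffice exactly when $D$ is at least of order $\log M/\log\log M$. This includes networks that have no good balanced clustering. Designs fixed in advance need at least order $\sqrt M$ waves, even on disconnected networks.

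**Keywords:** Causal Inference, Unknown Interference, Saturation Designs, Adaptive Experiments, Period Effects

## 1 Introduction

A saturation design gives each cluster a treatment proportion and then randomizes units within clusters (Hudgens and Halloran, 2008; Baird et al., 2018). Cai, Pouget-Abadie and Airoldi (2022) study how to choose the proportions when interference is linear, heterogeneous, and not confined to clusters. For the difference-in-means estimator of the total treatment effect, they find that the best randomized saturation design retains a bias from spillovers between clusters. They propose deterministic saturation designs, which tailor a proportion to each cluster. These require unknown features of the outcomes and the network, for which they suggest a pilot experiment. This raises the question we address: how many such experiments does it take to remove the bias?

When the network is observed, one can optimize the clustering (Ugander et al., 2013; Viviano et al., 2023), and minimax theories of design are available (Kandiros et al., 2026; Karwa and Airoldi, 2026). When it is not, Yu et al. (2022) use a known average baseline, and Cortez et al. (2022) compare population averages across the stages of a rollout. Both need the level of the outcomes to be stable over time. Shirani and Bayati (2025) note that strong trends also undermine methods based on the evolution of outcomes, and Watson et al. (2026) show how period effects absorb exposure shared by all units. Gleich et al. (2026) learn the network adaptively. We are not aware of an earlier result on the number of waves needed when the network is both unknown and dense and the period effects are unrestricted.

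### Our contribution

We work in a multi-wave version of the linear model of Cai et al., with spillovers of one sign (Assumption 1). We call a network $D$-separated if some two clusters have no common source of influence within $D$ steps. An undirected network is $D$-separated whenever its graph of clusters has diameter above $2D$.

Our main result (Theorem 7) is a design that estimates the total treatment effect to accuracy $\varepsilon$ on every $D$-separated network. For fixed $\varepsilon$ and noise level, it uses $M^{O(1/D)}$ waves, up to powers of $\log M$. It needs no sparsity, no reciprocity and no good clustering. Theorem 9 shows that the order $1/D$ of the exponent is optimal when directed networks are allowed, and that adaptivity is necessary. For disconnected or very widely separated networks, a simpler design has nearly optimal dependence on $\varepsilon$ as well (Theorem 5).

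Several tools come from other fields. Power iteration by repeated experiments is used in system identification (Wahlberg et al., 2010), and Hardt and Price (2014) analyze its noisy form. Jambulapati et al. (2023) use matrix–vector products to recover structured symmetric matrices. Charging failed predictions to a bounded potential is standard in online learning and private query release (Gentile, 2003; Hardt and Rothblum, 2010). Our lower bounds use recursive information inequalities, as do Price and Woodruff (2013), Simchowitz et al. (2017) and Kacham and Woodruff (2023). The new step is to amplify the prediction error of a working model by a complex gain and to apply the three-circles theorem in that gain.

Section 2 sets up the model. Section 3 presents the two designs, and Section 4 the lower bounds. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Sequential Saturation Designs

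### 2.1 Definitions

There are $N=Mn$ units in $M\ge2$ clusters $\mathcal C_1,\dots,\mathcal C_M$ of size $n$. The case $n=1$ is allowed. In wave $t$, under the assignment $Z^t\in\{0,1\}^N$, unit $i$ has outcome

$$Y_i^t=\alpha_i+\phi_t+\sum_{k=1}^N\Theta_{ik}Z_k^t+\eta_i^t. \tag{1}$$

The baselines $\alpha_i$ and period effects $\phi_t$ are unknown and unrestricted. The model of Cai et al. has $\Theta_{ii}=\beta_i$ and $\Theta_{ik}=\gamma_i/|\mathcal N_i|$ for $k$ in the neighborhood $\mathcal N_i$. The total treatment effect is $\tau=N^{-1}\sum_{i,k}\Theta_{ik}$.

A random vector $\xi$ is $s$-sub-Gaussian if $\mathbb E\exp(u^\top\xi)\le\exp(s^2\|u\|_2^2/2)$ for all $u$.

**Assumption 1.**

(a) (Boundedness) $\sum_k|\Theta_{ik}|\le1$ for every $i$, and $\sum_i|\Theta_{ik}|\le H$ for every $k$.

(b) (Common sign) $\Theta_{ik}\ge0$ when $i$ and $k$ are in different clusters.

(c) (Noise) Given the past and $Z^t$, the vector of cluster averages of $\eta^t$ is $\sigma_0$-sub-Gaussian.

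Nonpositive spillovers are handled by negating the outcomes. The experimenter knows $\sigma^2:=\sigma_0^2+H/(4n)$, or an upper bound on it.

**Definition 2.** A *sequential saturation design* chooses, before wave $t$, a vector $\pi^t\in[0,1]^M$ using earlier outcomes and its own random numbers. It then treats each unit of $\mathcal C_j$ independently with probability $\pi_j^t$.

Define the $M\times M$ matrices

$$B_{jl}=\frac1n\sum_{i\in\mathcal C_j,\;k\in\mathcal C_l}\Theta_{ik},\qquad L=\operatorname{diag}(B\mathbf 1)-B,\qquad A=\lambda I-L,\qquad Q=A/\lambda,$$

where $\lambda=2+\tau\in[1,3]$. Under Assumption 1, $Q$ is a stochastic matrix. Its random walk moves from a cluster to the clusters that influence it. Let $P=I-\mathbf 1\mathbf 1^\top/M$ be the centering matrix.

**Lemma 3.** *Under Assumption 1, for any $x\in[-1,1]^M$ chosen from the past and any $s>0$, a group of $4\max\{1,\lceil4\sigma^2/s^2\rceil\}$ waves yields a vector*

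$$\operatorname{probe}(x)=PAx+\xi,$$

*where $\xi$ is $s$-sub-Gaussian given the past.*

The task is thus to find the common row sum of a nonnegative matrix from noisy products that are observed only after centering.

### 2.2 Separation

**Definition 4.** Let $I_D(j)$ be the set of clusters that the walk $Q$ can reach from $j$ in at most $D$ steps, including $j$. The network is *$D$-separated* if $I_D(j)\cap I_D(l)=\emptyset$ for some $j,l$. More generally, let

$$\omega_D=\max_{j,l}\ \tfrac12\sum_k\big|(Q^D)_{jk}-(Q^D)_{lk}\big|.$$

A $D$-separated network has $\omega_D=1$. Smaller values allow for weak long-range links. We also use the *spectral gap* $g\ge0$: delete one copy of the eigenvalue $0$ from the spectrum of $L$, and take the smallest real part that remains.

Throughout, $\varepsilon,\delta\in(0,1/2]$ and $\ell=\log(2M/(\varepsilon\delta))$. The letter $C$ denotes absolute constants whose value may change.

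## 3 Feedback Saturation Designs

### 3.1 Feeding back the outcomes

Fix a trial value $\theta\in[1,3]$ and iterate

$$x_0=0,\qquad x_{k+1}=\operatorname{probe}(x_k)/\theta+\zeta_k, \tag{2}$$

where the $\zeta_k$ are small Gaussian vectors added by the experimenter. If $\theta$ is above $\lambda$, the iterates stay small. If $\theta$ is below $\lambda-g$, they grow until they leave $[-1,1]^M$. The point at which this loop loses stability therefore locates $\tau$.

**Theorem 5.** *Under Assumption 1, there is a sequential saturation design with at most*

$$C\Big(\frac{\ell}{\varepsilon}+\frac{\sigma^2\ell^2}{\varepsilon^2}\Big)\log\frac2\delta$$

*waves whose estimate satisfies $\tau-g-\varepsilon\le\hat\tau\le\tau$ with probability at least $1-\delta$. If the network is $D$-separated for some $D\ge C\ell/\varepsilon$, then $g$ may be replaced by $0$.*

### 3.2 Feeding back the prediction errors

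Iteration (2) needs about $(\log M)/\varepsilon$ steps to amplify a hidden signal. If the walk mixes sooner, the signal is lost. Multiplying the whole response by a large gain does not help, because the rest of the response then leaves the cube. We instead predict the response with a working model, and amplify only the prediction error.

Let $\Delta_\theta=\{b\in\mathbb R^M_{\ge0}:\sum_lb_l=\theta\}$. A *working model* at level $\theta$ consists of a matrix $\hat A$ with rows $\hat A_j\in\Delta_\theta$ and a vector $c\in\Delta_\theta$. It predicts $\operatorname{probe}(x)$ by $Fx$, where $F=\hat A-\mathbf 1c^\top$. For the probes $(x^q,y^q)$ made so far at this level, put

$$\mathcal K_j(c,t)=\{b\in\Delta_\theta:\ |(b-c)^\top x^q-y^q_j|\le t\ \text{ for all }q\},$$

$$\mathcal V=\{c\in\Delta_\theta:\ \mathcal K_j(c,\kappa)\ne\emptyset\ \text{ for all }j\}.$$

These sets are compact and convex, and they shrink as data arrive. The *center* of such a set is its point of least $\ell_p$ norm, where $p=1+1/\log(eM)$.

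Given a complex gain $z$ and sets $S_1,S_2,\dots$ of *silenced* clusters, a *chain* starts at $X_0=\zeta_0$ and follows

$$X_{k,j}=\begin{cases}\dfrac{(FX_{k-1})_j+z\,\big(\operatorname{probe}(X_{k-1})-FX_{k-1}\big)_j}{\theta}+\zeta_{k,j},&j\notin S_k,\\[2mm]0,&j\in S_k.\end{cases} \tag{3}$$

The real and imaginary parts of each $\zeta_k$ are independent $N(0,\nu^2I)$ vectors. A complex vector is probed by probing its real and imaginary parts separately.

**Definition 6.** The *residual feedback design* has parameters $h,G,\nu,\kappa,s,J,E$, which are set in Appendix C. It examines the levels $\theta=1,1+h,\dots,3$ in order. At each level it starts with $c$ and all $\hat A_j$ at the center of $\Delta_\theta$, and runs $E$ epochs of the following form.

1. For $k=1,\dots,D$, choose $S_k$ as follows. For each of the $D+1$ solutions of $z^{D+1}=G^{D+1}$, run $J$ new chains as far as $X_{k-1}$, and probe $X_{k-1}$. Put $j$ in $S_k$ if the real or imaginary part of any of these last probes misses its prediction by more than $3\kappa$ in coordinate $j$.
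2. If $\mathcal V$ is empty, *reject* $\theta$ and go to the next level.
3. If some $\mathcal K_j(c,2\kappa)$ is empty, replace $c$ by the center of $\mathcal V$. In either case, then set each $\hat A_j$ to the center of $\mathcal K_j(c,2\kappa)$.

At the first level $\theta$ that is not rejected, the design returns $\hat\tau=\theta-h-2$.

**Theorem 7.** *Suppose Assumption 1 holds, and fix an integer $D\ge1$. The residual feedback design uses at most*

$$C(1+\sigma^2)\,(D\ell/\varepsilon)^{C}\,(MD)^{\,C\log(2/\varepsilon)/(\varepsilon D)}$$

*waves. With probability at least $1-\delta$, it satisfies $\hat\tau\le\tau$ and, if $\omega_D\ge1/2$,*

$$\hat\tau\ \ge\ \tau-\varepsilon-\frac{3\log(1/\omega_D)}{D}.$$

*In particular, $\tau-\varepsilon\le\hat\tau\le\tau$ with this probability on every $D$-separated network.*

The proof has two parts. First, no cluster is silenced in many epochs, so in some epoch the walks from the two separated clusters rarely meet a silenced cluster. Second, the contrast between these two clusters after $D$ steps is a polynomial in $z$. It is small near $z=0$, and it is large at $z=1$ if $\theta$ is too low. It must then be very large on $|z|=G$, which the silencing rule forbids.

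**Example 8 (No good clustering).** Take an 18-regular Ramanujan graph on $\sqrt M$ vertices (Lubotzky et al., 1988), whose second eigenvalue is at most $2\sqrt{17}$. Replace each vertex by $\sqrt M$ clusters, and link all pairs of units at adjacent vertices. Let $\beta_i=0$ and $\gamma_i=\gamma\in(0,1]$, so that $\tau=\gamma$. Each unit has $18n\sqrt M$ neighbors.

Consider any one-wave design that treats exactly $\bar\pi N$ units, each with probability $\bar\pi$. With $w=Z-\bar\pi\mathbf 1$, the difference in means has expectation

$$\mathbb E\,\frac{w^\top\Theta w}{\|w\|_2^2}\le\frac{2\sqrt{17}}{18}\,\gamma<\frac\tau2 .$$

It misses more than half of the effect, even if the design is chosen with full knowledge of the network. However, the diameter is at least of order $\log M$. For any fixed $\varepsilon$ and $\sigma$, Theorem 7 achieves error $\varepsilon$ in polylogarithmically many waves, without seeing the network.

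## 4 Lower Bounds

The bounds in this section apply to all adaptive unit-level designs, and to all estimators based on unit-level outcomes. Call a procedure *$\varepsilon$-accurate* on a class if $\mathbb P(|\hat\tau-\tau|<\varepsilon)\ge2/3$ for every member that satisfies Assumption 1 with $H=1$ and the given $\sigma_0>0$.

**Theorem 9.** *Let $\varepsilon\le1/16$.*

*(a) A procedure with $T$ waves that is $\varepsilon$-accurate on all $D$-separated networks, including directed ones, satisfies*

$$T\ \ge\ \frac{M^{1/(2D+2)}}{CD^3(\sigma_0^{-2}+\log M)}.$$

*(b) Suppose the waves are divided into batches of fixed sizes $T_1,T_2,\dots$, and assignments depend only on outcomes from earlier batches. If the procedure is $\varepsilon$-accurate on all undirected networks whose graph of clusters is disconnected, then*

$$\prod_r\big(1+32\varepsilon^2T_r/\sigma_0^2\big)\ \ge\ \sqrt M/150 .$$

*(c) For $\gamma\in(0,1]$, no procedure with a fixed number of waves is $\gamma/2$-accurate at both $B=0$ and $B=\gamma\mathbf 1\mathbf 1^\top/M$.*

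For large $M$, part (b) with one batch shows that a non-adaptive design needs at least order $\sigma_0^2\sqrt M/\varepsilon^2$ waves. Any design needs at least order $\sigma_0^2\log M/\varepsilon^2$ waves, which Theorem 5 matches up to logarithmic factors at a fixed noise level. The second network in (c) has $g=\gamma$ and $\log(1/\omega_D)/D=\log(1+\gamma/2)$. The network-dependent error terms in Theorems 5 and 7 are therefore necessary in the worst case, up to constants.

**Corollary 10.** *Fix $\varepsilon\le1/16$ and $\sigma_0>0$. Let $T^*(M,D)$ be the least number of waves of a procedure that is $\varepsilon$-accurate on all $D$-separated networks. There is a constant $C'=C'(\varepsilon,\sigma_0)$ such that, for all $M\ge3$ and $D\ge1$,*

$$\frac{M^{1/(2D+2)}}{C'(\log M)^{4}}\ \le\ T^*(M,D)\ \le\ C'(\log M)^{C'}M^{C'/D}.$$

*Hence $T^*=M^{o(1)}$ if and only if $D\to\infty$, and $T^*=(\log M)^{O(1)}$ if and only if $D=\Omega(\log M/\log\log M)$.*

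## 5 Conclusion and Practical Considerations

Under Assumption 1, repeated saturation experiments can remove the bias from cross-cluster interference on an unknown network, provided two clusters are far enough apart. Their degree of separation determines the order of the exponent in the number of waves. Both designs return a valid lower confidence bound for $\tau$ even when no separation holds.

The designs require that treatment can be switched on and off, with linear effects that are stable over time and do not carry over. The residual feedback design has large polynomial factors, so Theorem 7 is a statement about what is possible. Iteration (2) is the better starting point for applications.

Two gaps remain. The constant in our upper exponent grows like $\varepsilon^{-1}\log(1/\varepsilon)$, while the lower exponent does not depend on $\varepsilon$. Also, we have proved the lower bound in $D$ only for a class that includes directed networks.

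## Appendix A: Analysis of Probes

### A.1 Proof of Lemma 3

Let $W_{jk}=n^{-1}\sum_{i\in\mathcal C_j}\Theta_{ik}$. The vector of cluster means in wave $t$ is

$$\bar\alpha+\phi_t\mathbf 1+B\pi^t+W(Z^t-\mathbb E[Z^t\mid\pi^t])+\bar\eta^t,$$

where bars denote vectors of cluster averages. The absolute row sums of $W$ are at most $1$, and its absolute column sums are at most $H/n$. Hence $\|W\|_{\rm op}^2\le H/n$. By Hoeffding's lemma, the sum of the last two terms is conditionally $\sigma$-sub-Gaussian.

Run $m$ waves at $(\mathbf 1+x)/2$ and $m$ waves at $(\mathbf 1-x)/2$. Let $d(x)$ be the centered difference of the two averages. It equals $PBx$ plus noise with squared parameter $2\sigma^2/m$. Obtain $d(\mathbf 1)$ from another $2m$ waves, and return

$$P\big(2x+d(x)-x\circ d(\mathbf 1)\big),$$

where $\circ$ is the coordinatewise product. Since $PB\mathbf 1=B\mathbf 1-\tau\mathbf 1$, the noiseless part is $P((2+\tau)x-Lx)=PAx$. Since $\|x\|_\infty\le1$, the noise has squared parameter at most $4\sigma^2/m$. Take $m=\max\{1,\lceil4\sigma^2/s^2\rceil\}$. ∎

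### A.2 The added Gaussian noise

**Lemma 11.** *Let $\xi_0,\zeta_0,\xi_1,\zeta_1,\dots$ be generated in order. Suppose that, given the past, each $\xi_a$ is $(\nu/16)$-sub-Gaussian and each $\zeta_a$ is $N(0,\nu^2I)$. For finitely many fixed vectors $u_a$, let $U=\sum_au_a^\top(\zeta_a+\xi_a)$, and call $V=(\sum_a\|u_a\|_2^2)^{1/2}$ the* scale *of $U$. Then, for every $\Lambda>0$,*

$$\mathbb P\big(|U|>2\nu V\sqrt\Lambda\big)\le2e^{-\Lambda},\qquad\mathbb P\big(|U|\ge\nu V/8\big)\ge\tfrac12 .$$

*Proof.* The variable $U$ is sub-Gaussian with squared parameter at most $2\nu^2V^2$, which gives the first bound. Its Gaussian part has absolute value below $\nu V/4$ with probability at most $1/5$. Its other part has second moment at most $\nu^2V^2/256$, so it exceeds $\nu V/8$ in absolute value with probability at most $1/4$. A union bound gives the second claim. ∎

In the analysis below, a probe requested outside $[-1,1]^M$ is answered by the exact value $PAx$. This keeps the recursions well defined. The actual run stops at such a request, and agrees with the analyzed run until then.

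## Appendix B: Proof of Theorem 5

**A test at one level.** Fix $\theta\in[1,3]$, a margin $h\le1/2$ and an error probability $\delta'\le1/2$. Set

$$\Lambda=C\log\frac{2M}{h\delta'},\qquad\nu^2=\frac h{24\Lambda},\qquad s=\frac\nu{16}.$$

Let $K=O(\Lambda/h)$ be the least integer with $(1+h/3)^{K-1}>8\sqrt M/\nu$. Run (2) for $K$ steps, and do so $J=\lceil\log_2(1/\delta')\rceil$ times. Declare an *escape* if any iterate leaves $[-1,1]^M$.

We have

$$x_k=\sum_{a<k}(PA/\theta)^{k-1-a}(\zeta_a+\xi_a/\theta).$$

Since $Q\mathbf 1=\mathbf 1$, we also have $(PA)^i=\lambda^iPQ^i$ for $i\ge1$. Each row of $PQ^i$ is a difference of two probability vectors, so its Euclidean norm is at most $\sqrt2$.

Suppose $\theta\ge\lambda+h$. Then $\lambda/\theta\le1-h/3$, so every coordinate of $x_k$ has squared scale at most $6/h$. By Lemma 11, an escape has probability at most $2JKMe^{-\Lambda}\le\delta'$.

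Suppose $\theta\le\lambda-g-h$. The matrix $PA$ has an eigenvalue with real part $\lambda-g$, so the spectral radius of $PA/\theta$ is at least $1+h/3$. Some row of $(PA/\theta)^{K-1}$ therefore has norm at least $(1+h/3)^{K-1}/\sqrt M>8/\nu$. By Lemma 11, each run escapes with conditional probability at least $1/2$. An escape thus occurs with probability at least $1-\delta'$.

If the network is $(K-1)$-separated, two rows of $PQ^{K-1}$ differ by $2$ in $\ell_1$ norm. One of them has Euclidean norm at least $1/\sqrt M$. The same conclusion then holds whenever $\theta\le\lambda-h$.

**Search over levels.** Start with $[a,b]=[1,3]$. Test the midpoint $\theta$ with $h=(b-a)/4$. After an escape set $a=\theta-h$, and otherwise set $b=\theta+h$. Correct tests preserve $a\le\lambda$ and $b\ge\lambda-g$, and each test multiplies the width by $3/4$. Stop when $b-a\le\varepsilon$, and return $\hat\tau=a-2$.

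Number the tests $i=0,1,\dots$ backward from the last, and give test $i$ the error probability $\delta2^{-i-1}$. Its margin is at least $(4/3)^i\varepsilon/4$. It has $\Lambda=O(\ell+i)$ and $J=O(\log(2/\delta)+i)$. By Lemma 3 it uses $O(J(\Lambda/h+\sigma^2\Lambda^2/h^2))$ waves. Summing over $i$ gives the stated total. Every test has $K\le C\ell/\varepsilon$, which gives the last claim. ∎

## Appendix C: Proof of Theorem 7

### C.1 Parameters and number of waves

For a large absolute constant $C_0$, set

$$h=\frac2{\lceil44/\varepsilon\rceil},\qquad G=2(MD)^{4\log(1/h)/(hD)},\qquad\Lambda=C_0\log\frac{MDG}{h\delta},$$

$$\nu=\frac1{8D\sqrt\Lambda},\qquad\kappa=\frac\nu{64G},\qquad s=\frac\kappa{\sqrt{2\Lambda}},\qquad J=\lceil2\Lambda\rceil,$$

$$m=\frac{9e^2\log(eM)}{\kappa^2},\qquad E=\Big\lceil\frac{4D(m+1)^2}h\Big\rceil .$$

There are $O(1/h)$ levels, and each epoch makes $O(D^3\Lambda)$ probes. The total number of probes is therefore at most $\mathcal N=CG^4D^8\Lambda^5/h^2$. By Lemma 3, each takes $O((1+\sigma^2)G^2D^2\Lambda^2)$ waves. Since $\Lambda\le C\ell DG$, the bound on the number of waves follows.

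### C.2 A high-probability event

Let $R=PA-F$. Put $\tilde\zeta_0=\zeta_0$ and $\tilde\zeta_k=\zeta_k+z\xi_k/\theta$, where $\xi_k$ is the noise in the probe of $X_{k-1}$. For $j\notin S_k$, recursion (3) reads

$$X_{k,j}=(FX_{k-1})_j/\theta+z(RX_{k-1})_j/\theta+\tilde\zeta_{k,j}. \tag{4}$$

Each coordinate of $X_k$ or $RX_k$ is thus a complex linear form $\sum_au_a^\top\tilde\zeta_a$. Its scale is again $(\sum_a\|u_a\|_2^2)^{1/2}$, and scale is a norm on such forms.

A chain uses only silenced sets chosen before it starts, so its coefficients are fixed given the history at that time. Identify $\mathbb C^M$ with $\mathbb R^{2M}$, and note that $Gs\le\nu/16$. Lemma 11 then applies conditionally to the real and imaginary parts of each form, with the same scale.

With probability at least $1-CM\mathcal Ne^{-\Lambda}\ge1-\delta$, the following statements hold throughout the design.

- **(i)** Every coordinate of the noise in every real probe is at most $\kappa$ in absolute value.
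- **(ii)** The real and imaginary parts of every chain coordinate are at most $2\nu\sqrt\Lambda$ times its scale in absolute value.
- **(iii)** If $(RX_{k-1})_j$ has scale above $1/G$ for one of the $D+1$ gains, then $j\in S_k$.

Statement (i) is the sub-Gaussian tail bound, and (ii) is the first part of Lemma 11. For (iii), the second part shows that, except with probability $2^{-J}\le e^{-\Lambda}$, one of the $J$ chains has

$$|\operatorname{Re}(RX_{k-1})_j|\ge\nu/(8G)=8\kappa .$$

By (i), that probe misses its prediction by at least $7\kappa$. We work on this event from now on.

**Lemma 12.** *For each of the $D+1$ gains and each $k\le D$, every coordinate of $X_k$ has scale at most $4D$. Consequently all probes lie in $[-1,1]^M$.*

*Proof.* Let $o_k$ be the largest scale of a difference of two coordinates of $X_k$. The coordinates of $X_0$ have scale $1$, so $o_0\le2$.

The vectors $\hat A_j/\theta$ and $c/\theta$ are probability vectors. Hence $(FX_{k-1})_j/\theta$ is a difference of two weighted averages of coordinates of $X_{k-1}$, and so is $(FX_{k-1})_j/\theta-(FX_{k-1})_l/\theta$. Both have scale at most $o_{k-1}$.

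For $j\notin S_k$, statement (iii) shows that the last two terms of (4) have total scale at most $2$. Silenced coordinates are zero. Therefore $o_k\le o_{k-1}+4$, and every coordinate of $X_k$ has scale at most $o_{k-1}+2\le4k$. The last claim follows from (ii) and the choice of $\nu$. ∎

### C.3 Rejections are correct

Suppose $\theta\ge\lambda$. The matrix $A'=A+(\theta-\lambda)\mathbf 1\mathbf 1^\top/M$ has rows in $\Delta_\theta$, and $PA'=PA$. Let $c'$ be its average row. By (i), row $j$ of $A'$ belongs to $\mathcal K_j(c',\kappa)$. So $c'\in\mathcal V$, and $\theta$ is not rejected.

In particular, some level is not rejected. The first such level $\theta$ either equals $1$ or follows a rejected level. In both cases $\theta-h\le\lambda$, which gives $\hat\tau\le\tau$.

### C.4 No cluster is silenced often

**Lemma 13.** *At any level, each cluster belongs to $S:=S_1\cup\dots\cup S_D$ in at most $(m+1)^2$ epochs.*

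*Proof.* For $1<p\le2$, the function $\Phi(b)=\|b\|_p^2$ satisfies

$$\Phi(b')\ge\Phi(b)+\nabla\Phi(b)^\top(b'-b)+(p-1)\|b'-b\|_p^2 .$$

This is the uniform convexity of $\ell_p$ (see Ball et al., 1994). Our choice of $p$ gives $\|\cdot\|_1\le e\|\cdot\|_p$, and $0\le\Phi\le9$ on $\Delta_\theta$.

Let $b$ and $b'$ be successive centers in a decreasing sequence of compact convex subsets of $\Delta_\theta$. The gradient term is nonnegative by the optimality of $b$. So $\Phi$ increases by at least $\|b'-b\|_1^2/(e^2\log(eM))$. The center can therefore move by more than $\kappa$ in $\ell_1$ norm at most $m$ times.

When step 3 replaces $c$ by $c'$, some $\mathcal K_j(c,2\kappa)$ is empty while $\mathcal K_j(c',\kappa)$ is not. All probes lie in the cube, so $\|c'-c\|_1>\kappa$. The epochs thus split into at most $m+1$ stretches with constant $c$.

Suppose $j$ is silenced in an epoch that is not the last of its stretch. The old row $\hat A_j$ missed a recorded probe by more than $3\kappa$, and the new row fits it within $2\kappa$. The row has therefore moved by more than $\kappa$ in $\ell_1$ norm. This happens at most $m$ times in a stretch, so $j$ is silenced in at most $m+1$ epochs of each stretch. ∎

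### C.5 A level that is too low is rejected

Assume $\omega:=\omega_D\ge1/2$, and let $\theta$ be a level that is not rejected. Choose clusters $j,l$ and a vector $x^*\in[-1,1]^M$ such that

$$\tfrac12(\mathbf e_j-\mathbf e_l)^\top Q^Dx^*=\omega,$$

where $\mathbf e_j$ is a standard basis vector. Define a measure of total mass $2D$ on the clusters by

$$\mu(i)=\sum_{k=0}^{D-1}\big((Q^k)_{ji}+(Q^k)_{li}\big).$$

It depends only on the true network. By Lemma 13, the sum of $\mu(S)$ over the $E$ epochs is at most $2D(m+1)^2$. Some epoch therefore has $\mu(S)\le h/2\le h\omega$. Fix that epoch, with its working model and silenced sets.

For $z\in\mathbb C$, let $\Pi_k(z)$ be $F+zR$ with the rows in $S_k$ set to zero. Define

$$f(z)=\tfrac12\,\theta^{-D}(\mathbf e_j-\mathbf e_l)^\top\,\Pi_D(z)\cdots\Pi_1(z)\,x^*,$$

a polynomial of degree at most $D$. We bound it in three places.

**On the large circle.** The matrix $\theta^{-D}\Pi_D(z)\cdots\Pi_1(z)$ is the coefficient of $\zeta_0$ in $X_D$. By Lemma 12, its rows have Euclidean norm at most $4D$ at each of the $D+1$ gains. So $|f|\le4D\sqrt M$ at these points. By discrete Fourier inversion, the coefficients of $f$ satisfy $|f_i|G^i\le4D\sqrt M$. Hence

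$$\max_{|z|=G}|f(z)|\le4D(D+1)\sqrt M\le(MD)^4. \tag{5}$$

**On the small circle.** Let $\bar a$ be the average row of $A$. Let $A^{(k)}$ be $A$ with the rows in $S_k$ replaced by $\bar a$, and let $\hat A^{(k)}$ be $\hat A$ with those rows replaced by $c$. Put

$$N_k(z)=\hat A^{(k)}+z\big(A^{(k)}-\hat A^{(k)}\big).$$

Checking silenced and unsilenced rows separately gives

$$\Pi_k(z)=N_k(z)-\mathbf 1\big(c+z(\bar a-c)\big)^\top .$$

Each $N_k(z)$ has constant row sums, so multiplying by it on the right preserves row vectors that sum to zero. Such vectors annihilate the rank-one term. We may therefore replace every $\Pi_k$ by $N_k$ in the definition of $f$.

The matrices $\hat A^{(k)}$ and $A^{(k)}$ are nonnegative, with row sums $\theta$ and $\lambda\le3\theta$. The absolute row sums of $N_k(z)/\theta$ are thus at most $1+4|z|$, and

$$\max_{|z|=h}|f(z)|\le e^{4hD}. \tag{6}$$

**At $z=1$.** The matrix $N_k(1)/\lambda=A^{(k)}/\lambda$ is stochastic, and its rows outside $S$ are those of $Q$. Couple the walk driven by these matrices with the walk $Q$ until the latter visits $S$. Summed over the starting points $j$ and $l$, the probability of such a visit before time $D$ is at most $\mu(S)$. Hence

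$$f(1)\ge(\lambda/\theta)^D(\omega-\mu(S))\ge(\lambda/\theta)^D\,\omega\,(1-h). \tag{7}$$

**Conclusion.** Let $a=\log(1/h)/\log(G/h)\in(0,1)$. Hadamard's three-circles theorem states that

$$|f(1)|\le\Big(\max_{|z|=h}|f|\Big)^{1-a}\Big(\max_{|z|=G}|f|\Big)^{a}.$$

The choice of $G$ gives $4a\log(MD)\le hD$. By (5) and (6), $f(1)\le e^{5hD}$. Combining this with (7) and $\log(1-h)\ge-2h$ gives

$$\log(\lambda/\theta)\le7h+\log(1/\omega)/D .$$

If $\lambda\ge\theta$, then $\lambda-\theta\le3\log(\lambda/\theta)$. In all cases, therefore,

$$\tau-\hat\tau=\lambda-\theta+h\le22h+\frac{3\log(1/\omega)}D\le\varepsilon+\frac{3\log(1/\omega)}D .\qquad∎$$

## Appendix D: Analysis of the Lower Bounds

### D.1 Reduction to centered Gaussian observations

Take $\alpha=0$, independent noise $\eta_i^t\sim N(0,n\sigma_0^2)$, and $\Theta_{ik}=B_{jl}/n$ for $i\in\mathcal C_j$ and $k\in\mathcal C_l$. Let $z_t\in[0,1]^M$ now denote the realized treated fractions in wave $t$. Deviations of outcomes from their cluster means are pure noise, independent of those means.

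Draw the period effects independently from $N(0,\Delta^2)$. The overall mean in wave $t$ is $\phi_t$, plus a bounded signal, plus Gaussian noise independent of the centered cluster means. Deleting that signal changes the law of the data by $O(T/\Delta)$ in total variation. The bounds below do not depend on $\Delta$, so we let $\Delta\to\infty$. It then suffices to consider the observations

$$PBz_t/\sigma_0+N(0,I).$$

We condition throughout on all other randomness, which does not depend on $B$. Part (c) of Theorem 9 follows, because $P\mathbf 1=0$.

### D.2 A testing inequality

Give the clusters independent uniform labels in $\{0,\dots,K-1\}$. Let $u_k$ be the indicator vector of the block with label $k$.

We use one information inequality. Let $U$ be a function of the labels and the data. Suppose that, for each fixed value of the data, it is $1$-sub-Gaussian under the prior. Then $\mathbb E\exp(U^2/4)\le\sqrt2$ under the product of the marginal laws. The Donsker–Varadhan formula gives

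$$\mathbb EU^2\le4\mathcal I+2, \tag{8}$$

where $\mathcal I$ is the mutual information between labels and data. The same holds conditionally on part of the labels, with the conditional mutual information.

**Lemma 14.** *Suppose the mean of the observation in wave $t$ is $b_t=M^{-1/2}\sum_ka_{tk}Pu_k$, where $a_t$ is a bounded function of the labels and the past. Let $\mathcal E=\mathbb E\sum_t\|a_t\|_2^2$. Let $\mathbb P$ be the law of the data averaged over the labels, and $\mathbb P_0$ the law when all means are zero. Then $\mathcal I\le\mathcal E/2$, and every event $\mathcal A$ satisfies*

$$\mathbb P(\mathcal A)-\mathbb P_0(\mathcal A)\le0.1+15\sqrt{K/M}\,(1+\mathcal E).$$

*Proof.* Embed the observations as the unit-time increments of $dX_v=b_v\,dv+dW_v$ on $[0,T]$, where $W$ is a Brownian motion and $a_v,b_v$ are constant during each wave. Let $\mathcal F_v$ be the filtration of $X$.

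The $u_k$ have disjoint supports, so $\|b_v\|_2\le\|a_v\|_2$. The mutual information between the labels and the whole path is at most the average Kullback–Leibler divergence from $\mathbb P_0$. It is therefore at most $\mathcal E/2$.

For each labeling, the Girsanov density $\mathcal L$ solves $d\mathcal L=\mathcal L\,b^\top dX$. The average density solves the same equation with $\bar b_v=\mathbb E[b_v\mid\mathcal F_v]$ in place of $b_v$. So $X$ has drift $\bar b$ under $\mathbb P$. By Cauchy–Schwarz,

$$\|\bar b_v\|_2^2\le\psi_v\,\mathbb E\big[\|a_v\|_2^2\mid\mathcal F_v\big],\qquad\psi_v:=\frac1M\Big\|\mathbb E\Big[\sum_kPu_ku_k^\top P\,\Big|\,\mathcal F_v\Big]\Big\|_{\rm op}.$$

The process $\psi$ is a submartingale. For a fixed unit vector $w$, the variable $w^\top Pu_k$ is $1$-sub-Gaussian under the prior. Applying (8) with $w$ a top eigenvector at time $T$ gives $\mathbb E\psi_T\le2K(1+\mathcal E)/M$.

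By the inequalities of Doob and Markov, each at level $1/20$, we have with $\mathbb P$-probability at least $0.9$

$$\int_0^T\|\bar b_v\|_2^2\,dv\le q:=800K(1+\mathcal E)^2/M .$$

Stop the path when this integral first exceeds $q$. The stopped laws have Kullback–Leibler divergence at most $q/2$. By Pinsker's inequality, their total variation distance is at most $\sqrt q/2$. Early stopping has $\mathbb P$-probability at most $0.1$, which proves the claim. ∎

In both constructions below, with probability at least $7/8$ the network belongs to the class and has $\tau\ge2\varepsilon$. The network $B=0$ also belongs to the class. For an $\varepsilon$-accurate procedure, the event $\mathcal A=\{\hat\tau\ge\varepsilon\}$ then has $\mathbb P(\mathcal A)-\mathbb P_0(\mathcal A)\ge\frac78\cdot\frac23-\frac13=\frac14$. Lemma 14 gives

$$1+\mathcal E\ge\sqrt{M/K}\,/100 . \tag{9}$$

### D.3 Proof of Theorem 9(a)

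At least one wave is needed, since every network $\Theta=\beta I$ with $|\beta|\le1$ is $D$-separated. Let $K=D+2$. If $M<32K^2$, then $M^{1/(2D+2)}$ is bounded and the claim is immediate. Assume $M\ge32K^2$, and let $\gamma=4\varepsilon$.

Let block $k\ge1$ be influenced by block $k-1$, and block $0$ by itself. Set $B_{jl}=\gamma K/M$ when the block of $l$ influences the block of $j$, and $B_{jl}=0$ otherwise.

By Chebyshev's inequality, all block sizes lie in $[M/(2K),3M/(2K)]$ with probability at least $1-4K^2/M\ge7/8$. On this event, row and column sums are at most $3\gamma\le1$, and $\tau\ge\gamma/2=2\varepsilon$. A cluster in block $D+1$ and a cluster in block $0$ witness $D$-separation.

Subtracting the constant vector $(\gamma K/M)(u_0^\top z_t)\mathbf 1$ from $Bz_t$ shows that Lemma 14 applies with $a_{t0}=a_{t1}=0$ and

$$a_{t,k+1}=\frac{\gamma K}{\sigma_0}\cdot\frac{(u_k-u_0)^\top z_t}{\sqrt M},\qquad1\le k\le D .$$

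Let $\mathcal I_k$ be the mutual information between the labels and the $T$ observations, given $u_{k+1},\dots,u_{D+1}$. Put $J_k=4\mathcal I_k+2$. Given these blocks, the coordinates of $u_k-u_0$ are independent, symmetric and bounded by $1$. By (8),

$$\mathbb Ea_{t,k+1}^2\le K^2J_k/\sigma_0^2 . \tag{10}$$

To bound $\mathcal I_k$, we compare the observations with a reference law that depends only on the blocks above $k$. Before centering, the mean in wave $t$ is $M^{-1/2}\sum_ia_{ti}u_i$, and $a_{ti}^2\le V:=K^2M/\sigma_0^2$. Take as reference a mean-zero Gaussian with variance $1+V$ in the direction of each nonempty block $u_i$ with $i>k$, and variance $1$ in all orthogonal directions.

Each block $i>k$ contributes at most $\frac12\log(1+V)$ to the divergence. Each block $i\le k$ contributes at most $a_{ti}^2/2$. Centering both laws can only reduce the divergence. The chain rule and (10) therefore give

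$$J_k\le2+2TK\log(1+V)+\frac{2TK^2}{\sigma_0^2}\sum_{1\le i<k}J_i .$$

Put $\Gamma=2+2TK\log(1+V)+2TK^3/\sigma_0^2$. By induction $J_k\le\Gamma^k$, and then (10) gives $1+\mathcal E\le\Gamma^{D+1}$. By (9),

$$\Gamma\ge\big(M/(10^4K)\big)^{1/(2D+2)}\ge M^{1/(2D+2)}/C .$$

Finally, $\Gamma\le CTD^3(\sigma_0^{-2}+\log M)$, which proves the claim. ∎

### D.4 Proof of Theorem 9(b)

The claim is trivial for $M<4$. Otherwise take $K=2$. Set $B_{jl}=4\varepsilon/M$ when $j$ and $l$ have the same label, and $B_{jl}=0$ when they do not. This network is undirected, satisfies Assumption 1 with $H=1$, and has $\tau\ge2\varepsilon$. It is disconnected with probability at least $7/8$. Lemma 14 applies with

$$a_{t0}=0,\qquad a_{t1}=\frac{4\varepsilon}{\sigma_0}\cdot\frac{(u_1-u_0)^\top z_t}{\sqrt M}.$$

Let $\mathcal E_r$ be the contribution of the first $r$ batches to $\mathcal E$. Assignments in batch $r$ depend on data whose mutual information with the labels is at most $\mathcal E_{r-1}/2$. By (8), every wave of that batch has $\mathbb Ea_{t1}^2\le32\varepsilon^2(1+\mathcal E_{r-1})/\sigma_0^2$. Hence

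$$1+\mathcal E_r\le(1+\mathcal E_{r-1})\big(1+32\varepsilon^2T_r/\sigma_0^2\big).$$

Multiplying over $r$ and applying (9) proves the claim. ∎

### D.5 Proof of Corollary 10

For the upper bound, apply Theorem 7 with accuracy $\varepsilon/2$, with $\delta=1/3$, and with $\min\{D,\lceil\log M\rceil\}$ in place of $D$. This is allowed because a $D$-separated network is separated at every smaller depth. For the lower bound, use Theorem 9(a) when $D\le\log M$, and use $T^*\ge1$ otherwise. The two equivalences follow by taking logarithms. ∎
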